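\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\amat{\mathbf{A}}
\def\bmat{\mathbf{B}}
\def\cmat{\mathbf{C}}
\def\imat{\mathbf{I}}
\def\wmat{\mathbf{W}}
\def\xmat{\mathbf{X}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\evec{\mathbf{e}}
\def\fvec{\mathbf{f}}
\def\pvec{\mathbf{p}}
\def\uvec{\mathbf{u}}
\def\vvec{\mathbf{v}}
\def\wvec{\mathbf{w}}
\def\dataset{\mathcal{D}}
\def\others{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\spanop}{span}

\title{The Limits of Geometric Data Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
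Ridge leverage scores have been proposed as a geometric substitute for Shapley data values.
They see the dataset only through its second moments.
We determine how accurate any such substitute can be, and how much higher moments help.
Consider the D-optimality utility with ridge parameter $\lambda$ and datapoints of squared norm at most $\rho\lambda$.
We prove that the best factor to which moments of degree at most $2r+1$ determine the distributional Shapley value is exactly $\coth^2(r\arsinh\rho^{-1/2})$.
For the Data Shapley value of a fixed dataset, the same formula is a lower bound and is correct up to an additive $0.59$.
At $r=1$ it is exact, equals $1+\rho$, and is attained by an integral along the ridge leverage path.
For both values, moments of degree $\Theta(\sqrt\rho)$ are necessary and sufficient for a constant factor as $\rho\to\infty$.
The upper bounds follow from a sharp, dimension-free comparison between the learning curves of two distributions with matching moments.
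The lower bounds come from an explicit dataset of equal-norm points built from regular polygons.
\end{abstract}

The Shapley value of a datapoint averages its marginal contribution over coalitions, drawn either from a fixed dataset~\cite{gz} or from a population~\cite{gkz}.
It is tempting to replace this average by a formula in the point and a summary of the data.
Mendoza-Smith~\cite{ms} proposes leverage and ridge leverage scores for this purpose.
That paper motivates them by the Shapley axioms and by their link to the span and optimal design utilities, but does not bound their distance from the Shapley value.
Quantitative results are available, for other utilities, under distributional or asymptotic assumptions.
Kwon, Rivas and Zou~\cite{krz} express the distributional value for least squares through the Mahalanobis distance and the residual when inputs are Gaussian, and give bounds when they are sub-Gaussian.
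Tamine et al.~\cite{tamine} and Liu et al.~\cite{liu} identify the leading term as the number of players grows.
These results do not say what a geometric summary can guarantee on every dataset, or whether a richer summary than the covariance would do better.

We answer these questions for the D-optimality utility considered in~\cite{ms}.
Up to an affine change, it is the information gain used to reward data owners in~\cite{sim}.
We make three contributions:
(i) we find the best approximation factor available from moments of each degree, exactly for the distributional value and up to a small additive constant for Data Shapley;
(ii) we find the exact worst-case exchange rate between samples from two sources with matching moments; and
(iii) we construct a dataset in which two points are indistinguishable by moments, yet have values as far apart as this rate allows.
To our knowledge, the closest earlier inequality is due to Mourtada and Rosasco~\cite[Lemma~2]{mr}.
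It compares one trace of the expected regularized inverse covariance with its population counterpart, within a factor that is $1+\rho$ in our notation.
Our comparison holds in the Loewner order, covers any number of matching moments, and has the optimal constant in each case.

\section{Moment-based scores as proxies for Shapley value}

\paragraph{Shapley values for D-optimality}
Let $\xmat$ have rows $\x_1^\top,\dots,\x_n^\top$, where $\x_i\in\R^d$ and $\|\x_i\|^2\le\rho\lambda$, and let
\[
U_{\rm D}(S)=\log\det\Big(\lambda\imat+\sum_{i\in S}\x_i\x_i^\top\Big).
\]
In Bayesian linear regression, $\rho$ bounds the signal-to-noise ratio of one observation.
We rescale the data so that $\lambda=1$.
\emph{From now on, all datapoints lie in the ball $\|\x\|^2\le\rho$, and all distributions are supported on it.}
A point $\x$ that joins a coalition with regularized covariance $\amat$ contributes
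\begin{equation}\label{eq:h}
h_\x(\amat)=\log(1+\x^\top\amat^{-1}\x)=\int_0^1\x^\top(\amat+s\x\x^\top)^{-1}\x\,ds .
\end{equation}
The integral shows that $h_\x$ is convex and nonincreasing in $\amat$.

Let $\others=(\z_1,\dots,\z_{n-1})$ list the datapoints other than $\x$.
By Owen's formula~\cite{owen}, the \emph{Data Shapley value} of $\x$ is
\begin{equation}\label{eq:data}
\phi(\x)=\int_0^1H(t)\,dt,\qquad
H(t)=\E\,h_\x\Big(\imat+\sum_j\delta_j\z_j\z_j^\top\Big),
\end{equation}
where the $\delta_j$ are independent Bernoulli$(t)$ variables.
The function $H$ is nonnegative and nonincreasing.
The \emph{distributional Shapley value}~\cite{gkz} is the mean of $\phi(\x)$ when the $\z_j$ are independent draws from a distribution $P$:
\begin{equation}\label{eq:dist}
\nu(\x;P,n)=\frac1n\sum_{k=0}^{n-1}\mu_k,\qquad
\mu_k=\E\,h_\x\Big(\imat+\sum_{j=1}^k\z_j\z_j^\top\Big).
\end{equation}

\paragraph{Geometric valuations of order $r$}
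Let $r\ge1$ be an integer.
A valuation has \emph{order $r$} if the score $\psi$ that it gives to $\x$ is a function of $\x$, $n$, and the mixed moments of degree at most $2r+1$ of the dataset, or of $P$ in the distributional setting.
The function is arbitrary, and no limit is placed on the cost of computing it.
The ridge leverage score
\[
\ell_i^{(\alpha)}=\x_i^\top(\xmat^\top\xmat+\alpha\imat)^{-1}\x_i
\]
has order one.
It still does after normalization, or when $\alpha$ is tuned using $\xmat^\top\xmat$, as in~\cite{ms}.

A valuation has \emph{distortion at most $D$} if $\psi\le\phi\le D\psi$ for every point of every dataset, in every dimension.
Let $D_r^{\rm data}(\rho)$ be the least distortion of a valuation of order $r$.
Define $D_r^{\rm dist}(\rho)$ in the same way, with $\nu$ in place of $\phi$.
With $T_r$ the Chebyshev polynomial of the first kind, put
\begin{equation}\label{eq:c}
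c_r(\rho):=\frac{T_r(1+2/\rho)+1}{T_r(1+2/\rho)-1}=\coth^2\!\big(r\arsinh\rho^{-1/2}\big).
\end{equation}
The two forms agree because $\sinh^2\xi=1/\rho$ gives $T_r(1+2/\rho)=\cosh 2r\xi$.

\begin{theorem}[Optimal distortion]\label{th:main}
For every $r\ge1$ and $\rho>0$,
\[
D_r^{\rm dist}(\rho)=c_r(\rho)
\qquad\text{and}\qquad
c_r(\rho)\le D_r^{\rm data}(\rho)\le c_r(\rho)+\frac1{e-1}.
\]
Moreover, if $\beta:=\sqrt{1+\rho}/(r+2)<1$, then $D_r^{\rm data}(\rho)\le(c_r(\rho)+\beta)/(1-\beta)$.
The lower bounds hold even when all datapoints have the same norm.
\end{theorem}

Appendix~\ref{app:main} contains the proof.
For scale,
\[
c_1(\rho)=1+\rho,\qquad
c_2(\rho)=1+\frac{\rho^2}{4(1+\rho)},\qquad
\frac{1+\rho}{r^2}\le c_r(\rho)\le1+\frac{\rho}{r^2}.
\]
As $\rho\to\infty$, either distortion stays bounded if and only if $r=\Omega(\sqrt\rho)$, and tends to $1$ if and only if $r/\sqrt\rho\to\infty$.
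At $\rho=100$, the covariance leaves the value undetermined by a factor $101$, and fourth moments leave a factor above $25$.
A factor $2$ requires moments of degree at least $18$.

\paragraph{The best use of ridge leverage}
Ridge leverage itself has unbounded distortion for every $\rho$, however it is normalized.
Take one point $\sqrt\rho\,\evec_1$ and $N$ copies of $\sqrt\rho\,\evec_2$.
The ratio $\phi/\ell^{(1)}$ for the single point does not depend on $N$.
Each copy has $\phi=\log(1+N\rho)/N$ and $\ell^{(1)}=\rho/(1+N\rho)$, so its ratio is at least $\log(1+N\rho)$.
The remedy is to integrate over regularization levels, as in the diagonal formula of Aumann and Shapley~\cite{as}.

\begin{proposition}[An optimal valuation of order one]\label{prop:one}
The scores
\[
\psi_i=\int_0^1\log\Bigg(1+\frac{\ell_i^{(1/t)}}{t\,\big(1-\ell_i^{(1/t)}\big)}\Bigg)dt
\]
satisfy $\psi_i\le\phi(\x_i)\le(1+\rho)\psi_i$.
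Consequently, $D_1^{\rm data}(\rho)=1+\rho$.
\end{proposition}

This is proved in Appendix~\ref{app:one}.

\paragraph{The exchange rate between data sources}
The constant $c_r(\rho)$ also governs the quality of the fitted model.
With a standard Gaussian prior and unit noise, $\amat^{-1}$ is the posterior covariance.
The Bayes risk of ridge regression under a quadratic loss $\mathbf Q\succeq0$ is then $\Tr(\mathbf Q\amat^{-1})$.
The next theorem compares these risks, for all $\mathbf Q$ at once, between two sources whose moments agree.

\begin{theorem}[Sharp comparison under matching moments]\label{th:compare}
Suppose $P$ and $\widetilde P$ have the same moments of degree at most $2r$, and put $c=c_r(\rho)$.
Let $k\ge0$, and let $\z_j\sim P$, $\widetilde\z_j\sim\widetilde P$ and $K\sim\mathrm{Binomial}(k,1/c)$ be independent.
Then, for every $\amat_0\succeq\imat$,
\begin{equation}\label{eq:compare}
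\E\Big(\amat_0+\sum_{j=1}^k\widetilde\z_j\widetilde\z_j^\top\Big)^{-1}
\preceq
\E\Big(\amat_0+\sum_{j=1}^K\z_j\z_j^\top\Big)^{-1}.
\end{equation}
For every $r$ and $\rho$, the statement becomes false if $c$ is replaced by any constant in $[1,c_r(\rho))$.
\end{theorem}

See Appendix~\ref{app:compare} for the proof.
In words, $k$ samples from one source are always worth about $k/c_r(\rho)$ samples from the other, and no better guarantee holds in all dimensions.

\section{An extremal dataset}\label{sec:example}

Fix $a,b>0$ with $a^2+b^2=\rho$ and an integer $M\ge1$.
Let $\fvec_0,\fvec_1,\fvec_2,\evec_1,\dots,\evec_M$ be an orthonormal basis of $\R^{M+3}$, and put $\theta_k=\pi k/(2r)$.
Let $\others$ be the list of $8rM$ points
\begin{equation}\label{eq:book}
\pm a\,\fvec_{k\bmod2}+b\,(\cos\theta_k\,\fvec_2+\sin\theta_k\,\evec_j),
\qquad 1\le j\le M,\quad 0\le k<4r.
\end{equation}
We call the $8r$ points with a given $j$ a \emph{page}.
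A page is a regular $4r$-gon whose even vertices are displaced along $\pm\fvec_0$ and whose odd vertices are displaced along $\pm\fvec_1$.
The dataset $\dataset$ consists of $\others$ and the two points
\[
\uvec_0=\sqrt\rho\,\fvec_0,\qquad\uvec_1=\sqrt\rho\,\fvec_1 .
\]
Every point of $\dataset$ has squared norm $\rho$.

\begin{theorem}[Equal moments, unequal values]\label{th:example}
This construction has the following properties.
\begin{enumerate}
\item[(a)] The reflection exchanging $\fvec_0$ and $\fvec_1$ preserves all moments of $\others$ and of $\dataset$ of degree at most $2r+1$.
\item[(b)] With $P$ uniform on $\others$,
\[
\lim_{M\to\infty}\frac{\phi(\uvec_1)}{\phi(\uvec_0)}=c_r(b^2),
\qquad
\liminf_{M\to\infty}\ \sup_n\frac{\nu(\uvec_1;P,n)}{\nu(\uvec_0;P,n)}\ge c_r(b^2).
\]
\item[(c)] If $\rho\ge2$, $a=1$ and $M\ge\rho^8$, then $\phi(\uvec_1)/\phi(\uvec_0)\ge\rho/(24r^2)$.
\item[(d)] For the span utility $U(S)=\dim\spanop S$, the Shapley value of $\uvec_1$ in $\dataset$ is at least $\sqrt M/(9r)$ times that of $\uvec_0$.
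\end{enumerate}
\end{theorem}

Appendix~\ref{app:example} gives the proof, whose idea is as follows.
Most of the value of $\uvec_0$ and $\uvec_1$ comes from coalitions so sparse that a typical sampled point is alone on its page.
For such a point the coordinate $\evec_j$ acts as noise, and discounts its information by the factor $1+b^2\sin^2\theta_k$.
Polynomials of low degree have the same average on the even and odd vertices, but the reciprocal of this factor does not.

By (a), a valuation of order $r$ scores $\uvec_0$ and $\uvec_1$ in the same way on $\dataset$ and on its mirror image, while their true values are exchanged.
On one of the two datasets it therefore misjudges their ratio by at least $\phi(\uvec_1)/\phi(\uvec_0)$, and normalizing the scores cannot help.
Part (c) shows that the order $\rho/r^2$ is reached in dimension polynomial in $\rho$.
Part (d) treats the utility that~\cite{ms} pairs with unregularized leverage.
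For that utility, no fixed order gives bounded distortion, even on unit vectors.

\section{Conclusion}

For D-optimality, the worst-case accuracy of moment-based valuation is set by the signal-to-noise ratio $\rho$ and the number of moments retained.
An integral along the ridge leverage path is optimal among all scores based on the covariance, and a constant factor requires degree of order $\sqrt\rho$.
Our lower bounds concern the relative error of individual values.
They do not restrict algorithms that sample coalitions.
For $r\ge2$ we have not determined $D_r^{\rm data}(\rho)$ within the interval of Theorem~\ref{th:main}, and we do not claim that the optimal valuations can be computed efficiently.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use inequality~\eqref{eq:compare} and Theorem~\ref{th:example}, whose proofs do not depend on Theorem~\ref{th:main}.
We begin with two lemmas.
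For a point $\x$ and a list $\others$ of $m\ge1$ points, define $H^{\rm Poi}(t)$ as in~\eqref{eq:data}, with independent Poisson$(t)$ variables $N_j$ in place of the $\delta_j$.
Equivalently, the coalition consists of a Poisson$(mt)$ number of independent uniform draws from $\others$.

\begin{lemma}[Bernoulli and Poisson coalitions]\label{lem:poisson}
For $t\in[0,1]$, we have $H(t)\le H^{\rm Poi}(t)\le H(1-e^{-t})$.
\end{lemma}

\begin{proof}
Since $\Pr[N_j=0]=e^{-t}\ge1-t$, we can couple the variables, independently over $j$, so that $N_j=0$ whenever $\delta_j=0$.
Both have mean $t$, so $\E[N_j\mid\delta_j]=\delta_j$.
Jensen's inequality gives the first bound.
The second follows from $N_j\ge\mathbf 1\{N_j\ge1\}$ and the monotonicity of $h_\x$.
\end{proof}

The next lemma handles coalitions that contain a sizeable fraction of the data.

\begin{lemma}[Large coalitions]\label{lem:large}
Let $\others$ and $\widetilde\others$ have the same size and the same moments of degree at most $2r$.
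Let $H$ and $\widetilde H$ be the corresponding functions~\eqref{eq:data} for a point $\x$.
Then
\[
\widetilde H(t)\le H(t)+\frac{\widetilde H(t)-(1+\rho)\widetilde H'(t)}{(r+2)^2}
\qquad\text{for }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Fix $s\in[0,1]$ and put
\[
\amat=\imat+s\x\x^\top+\sum_j\delta_j\z_j\z_j^\top,\qquad
\bar\amat=\imat+s\x\x^\top+\sum_j\z_j\z_j^\top .
\]
Let $\wmat=\bar\amat^{-1/2}\amat\bar\amat^{-1/2}$ and $\vvec=\bar\amat^{-1/2}\x$, so that $0\prec\wmat\preceq\imat$.
Define
\[
F(t)=\E\,\x^\top\amat^{-1}\x=\E\,\vvec^\top\wmat^{-1}\vvec,
\qquad
J(t)=\E\,\vvec^\top\wmat^{-2}\vvec .
\]
Tildes denote the same objects for $\widetilde\others$.
The matrix $\bar\amat$ and the vector $\vvec$ are common to both lists.

A joint cumulant of order $k$ of the entries of $\sum_j\delta_j\z_j\z_j^\top$ is the $k$th cumulant of Bernoulli$(t)$ times the sum over $\others$ of a monomial of degree $2k$.
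These agree for the two lists when $k\le r$.
Hence $\E\,p(\wmat)=\E\,p(\widetilde\wmat)$ for every polynomial $p$ of degree at most $r$.

The polynomial $Q(w)=(1-T_{r+2}(1-2w))/(2(r+2)^2)$ has $Q(0)=0$ and $Q'(0)=1$, and it satisfies $0\le Q\le(r+2)^{-2}$ on $[0,1]$.
Write $Q(w)=w-w^2p(w)$, where $\deg p=r$.
Then
\[
0\le\frac1w-p(w)\le\frac1{(r+2)^2w^2}\qquad\text{for }0<w\le1,
\]
and therefore
\begin{equation}\label{eq:FJ}
\widetilde F(t)\le\E\,\vvec^\top p(\widetilde\wmat)\vvec+\frac{\widetilde J(t)}{(r+2)^2}
=\E\,\vvec^\top p(\wmat)\vvec+\frac{\widetilde J(t)}{(r+2)^2}
\le F(t)+\frac{\widetilde J(t)}{(r+2)^2}.
\end{equation}

It remains to bound $J$.
Let $\amat_j=\amat-\delta_j\z_j\z_j^\top\succeq\imat$.
Differentiating in each inclusion probability and applying the Sherman--Morrison formula gives
\[
-F'(t)=\sum_j\E\,\frac{(\z_j^\top\amat_j^{-1}\x)^2}{1+\z_j^\top\amat_j^{-1}\z_j}
\ge\frac1{1+\rho}\sum_j\E\,(\z_j^\top\amat_j^{-1}\x)^2 .
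\]
Since $\bar\amat=\amat+\sum_j(1-\delta_j)\z_j\z_j^\top$,
\[
J(t)=\E\,\x^\top\amat^{-1}\bar\amat\amat^{-1}\x
=F(t)+\sum_j\E\big[(1-\delta_j)(\z_j^\top\amat_j^{-1}\x)^2\big]
\le F(t)-(1+\rho)F'(t).
\]
Insert the same bound for $\widetilde J$ into~\eqref{eq:FJ}, and integrate over $s$ using~\eqref{eq:h}.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $c=c_r(\rho)$.
Call two inputs equivalent if they have the same $\x$, the same $n$, and the same moments of degree at most $2r+1$.
The least distortion equals the supremum of the ratio of the values of $\x\ne\mathbf 0$ on two equivalent inputs.
Indeed, a valuation of order $r$ is constant on each equivalence class, so it can do no better.
The valuation that returns the infimum of the value over the class attains this bound.

\medskip\noindent\textbf{Lower bounds.}
By Theorem~\ref{th:example}(a), the point $\uvec_1$ in $\dataset$ and the point $\uvec_1$ in the mirror image of $\dataset$ are equivalent inputs.
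The utility is invariant under orthogonal maps, so their values are $\phi(\uvec_1)$ and $\phi(\uvec_0)$.
The same reasoning applies to $P$ and its mirror image.
By Theorem~\ref{th:example}(b), both distortions are at least $c_r(b^2)$.
Now let $b^2\uparrow\rho$.

\medskip\noindent\textbf{Upper bound for the distributional value.}
Apply~\eqref{eq:compare} with $\amat_0=\imat+s\x\x^\top$ and integrate over $s$.
By~\eqref{eq:h},
\begin{equation}\label{eq:thin}
\widetilde\mu_k\le\sum_{j=0}^k\binom kj c^{-j}(1-c^{-1})^{k-j}\mu_j .
\end{equation}
For each $j$, the coefficient of $\mu_j$ sums to $c$ over all $k\ge j$.
Since $\mu_j\ge0$, summing over $k<n$ gives $\nu(\x;\widetilde P,n)\le c\,\nu(\x;P,n)$.

\medskip\noindent\textbf{First upper bound for Data Shapley.}
Take two equivalent inputs with values $\phi$ and $\widetilde\phi$.
We may assume $n\ge2$.
Removing $\x$ leaves lists $\others$ and $\widetilde\others$ of the same size $m$ and with the same moments.
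Apply~\eqref{eq:thin} to the uniform distributions on these lists, and average over $k\sim\mathrm{Poisson}(mt)$.
Poisson thinning gives $\widetilde H^{\rm Poi}(t)\le H^{\rm Poi}(t/c)$.
By Lemma~\ref{lem:poisson},
\[
\widetilde H(t)\le H(1-e^{-t/c}).
\]
For $\tau\in(0,1]$, put $\kappa=\tau/(1-e^{-\tau/c})\ge1$.
Concavity gives $1-e^{-t/c}\ge t/\kappa$ on $[0,\tau]$.
The function $y/(1-e^{-y})$ is convex, with limit $1$ at $0$ and value $1+1/(e-1)$ at $1$.
Hence $\kappa\le c+\tau/(e-1)$, and
\begin{equation}\label{eq:small}
\int_0^\tau\widetilde H(t)\,dt\le\int_0^\tau H(t/\kappa)\,dt
\le\Big(c+\frac{\tau}{e-1}\Big)\int_0^\tau H(t)\,dt .
\end{equation}
Taking $\tau=1$ proves the first bound.

\medskip\noindent\textbf{Second upper bound for Data Shapley.}
Integrate Lemma~\ref{lem:large} over $[\beta,1]$.
Since $\beta\widetilde H(\beta)\le\int_0^\beta\widetilde H$,
\[
\int_\beta^1\widetilde H-\int_\beta^1H
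\le\frac{\int_\beta^1\widetilde H+(1+\rho)\widetilde H(\beta)}{(r+2)^2}
\le\frac{1+\rho}{\beta(r+2)^2}\,\widetilde\phi
=\beta\,\widetilde\phi .
\]
Adding~\eqref{eq:small} with $\tau=\beta$ gives $(1-\beta)\widetilde\phi\le(c+\beta)\phi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

\begin{proof}
Let $\x=\x_i$ and $G(t)=h_\x(\imat+t\sum_j\z_j\z_j^\top)$, where the sum runs over the other points.
The Sherman--Morrison formula gives $\psi_i=\int_0^1G(t)\,dt$.
Jensen's inequality gives $G\le H$, so $\psi_i\le\phi(\x)$.

For the upper bound, put $t'=t/(1+\rho)$.
Let $\amat\succeq\imat$, $y=\z^\top\amat^{-1}\z\le\rho$ and $\delta\sim\mathrm{Bernoulli}(t)$.
Then $t/(1+y)\ge t'\ge t'/(1+t'y)$, so
\[
\E(\amat+\delta\z\z^\top)^{-1}
=\amat^{-1}-\frac{t}{1+y}\,\amat^{-1}\z\z^\top\amat^{-1}
\preceq(\amat+t'\z\z^\top)^{-1}.
\]
Replace the $\delta_j$ by $t'$ one at a time, conditioning on the remaining terms, and use~\eqref{eq:h}.
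This gives $H(t)\le G(t/(1+\rho))$, and hence $\phi(\x)\le(1+\rho)\psi_i$.
Theorem~\ref{th:main} supplies the matching lower bound on $D_1^{\rm data}(\rho)$.
\end{proof}

\section{Proof of Theorem~\ref{th:compare}}\label{app:compare}

Tracking an expected inverse through one rank-one update at a time is a known technique; see~\cite{ek,ckppr}.
We combine it with the polynomial of Chebyshev iteration.
Its error is relative, so it can be absorbed into the sample size and does not accumulate over the updates.
The duality between polynomial approximation and moment matching is familiar from property estimation~\cite{wy}.

\begin{proof}
\noindent\textbf{One sample.}
Put $\eta=1/T_r(1+2/\rho)\in(0,1)$, so that $c=(1+\eta)/(1-\eta)$, and let
\[
p(y)=\frac{1-\eta\,T_r(1-2y/\rho)}{1+y}.
\]
The numerator vanishes at $y=-1$, so $p$ is a polynomial of degree $r-1$.
Since $|T_r|\le1$ on $[-1,1]$,
\begin{equation}\label{eq:p}
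\frac{1-\eta}{1+y}\le p(y)\le\frac{1+\eta}{1+y}\qquad\text{for }0\le y\le\rho .
\end{equation}
Fix $\amat\succeq\imat$ and $\vvec\in\R^d$.
By the Sherman--Morrison formula,
\[
\Delta(\z):=\vvec^\top\big[\amat^{-1}-(\amat+\z\z^\top)^{-1}\big]\vvec
=\frac{(\vvec^\top\amat^{-1}\z)^2}{1+\z^\top\amat^{-1}\z}.
\]
The function $q(\z)=(\vvec^\top\amat^{-1}\z)^2\,p(\z^\top\amat^{-1}\z)$ is a polynomial of degree at most $2r$.
Since $0\le\z^\top\amat^{-1}\z\le\rho$, inequality~\eqref{eq:p} and the matching moments give
\[
(1-\eta)\,\E_P\Delta\le\E_P\,q=\E_{\widetilde P}\,q\le(1+\eta)\,\E_{\widetilde P}\Delta .
\]
Let $\wvec$ be a draw from $P$ with probability $1/c$, and $\mathbf 0$ otherwise.
Then $\E\Delta(\wvec)=c^{-1}\E_P\Delta\le\E_{\widetilde P}\Delta$.
As $\vvec$ was arbitrary,
\begin{equation}\label{eq:step}
\E(\amat+\widetilde\z\widetilde\z^\top)^{-1}\preceq\E(\amat+\wvec\wvec^\top)^{-1}
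\qquad\text{for every }\amat\succeq\imat .
\end{equation}

\medskip\noindent\textbf{Many samples.}
Replace $\widetilde\z_1,\dots,\widetilde\z_k$ by independent copies of $\wvec$, one at a time.
At each step, condition on the other $k-1$ vectors and apply~\eqref{eq:step}, with $\amat$ equal to $\amat_0$ plus their outer products.
At the end, the number of draws from $P$ is $\mathrm{Binomial}(k,1/c)$.
This proves~\eqref{eq:compare}.

\medskip\noindent\textbf{Optimality.}
Suppose~\eqref{eq:compare} always held with some $c'\in[1,c)$.
The argument at~\eqref{eq:thin} would give $D_r^{\rm dist}(\rho)\le c'$, contradicting the lower bound in Theorem~\ref{th:main}.
\end{proof}

\section{Proof of Theorem~\ref{th:example}}\label{app:example}

We first compute the average discount on each half of the polygon.

\begin{lemma}[Even and odd vertices]\label{lem:polygon}
For $\sigma\in\{0,1\}$, let $\gamma_\sigma$ be the average of $(1+b^2\sin^2\theta_k)^{-1}$ over the $2r$ indices $k\equiv\sigma\pmod2$.
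Let $\xi=\arsinh(1/b)$.
Then
\[
\gamma_0=\tanh\xi\,\coth r\xi,\qquad
\gamma_1=\tanh\xi\,\tanh r\xi,\qquad
\gamma_0/\gamma_1=c_r(b^2).
\]
\end{lemma}

\begin{proof}
The Fourier series of the Poisson kernel gives
\[
\frac1{1+b^2\sin^2\theta}=\frac{2\sinh^2\xi}{\cosh2\xi-\cos2\theta}
=\tanh\xi\sum_{l\in\mathbb Z}e^{-2|l|\xi}e^{2il\theta}.
\]
The average of $e^{2il\theta_k}$ over $k\equiv\sigma$ is $(-1)^{\sigma l/r}$ if $r$ divides $l$, and $0$ otherwise.
Thus $\gamma_\sigma=\tanh\xi\sum_{l\in\mathbb Z}(-1)^{\sigma l}e^{-2r|l|\xi}$.
Summing the geometric series gives the formulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:example}]
\noindent\textbf{Part (a).}
The reflection exchanges $\uvec_0$ and $\uvec_1$, so it suffices to treat $\others$.
A monomial that involves neither the $\fvec_0$ nor the $\fvec_1$ coordinate is unchanged by the reflection.
A monomial that involves both vanishes on $\others$ and on its image.

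Any other monomial is the $\alpha$th power of the $\fvec_\sigma$ coordinate, with $\alpha\ge1$, times a monomial $g$ in the remaining coordinates.
We must show that its sum over $\others$ does not depend on $\sigma$.
For odd $\alpha$, the signs in~\eqref{eq:book} make the sum zero.
For even $\alpha$, we have $\deg g\le2r-1$, so on each page $g$ is a trigonometric polynomial in $\theta_k$ of degree less than $2r$.
Its average over any $2r$ equally spaced angles is its constant coefficient.
(This is the design property of regular polygons~\cite{dgs}.)
The even and odd indices therefore give the same sum.

\medskip\noindent\textbf{Reduction to three dimensions.}
Let $V=\spanop\{\fvec_0,\fvec_1,\fvec_2\}$.
Write each point of page $j$ as $\wvec+\zeta\evec_j$, with $\wvec\in V$ and $\zeta=b\sin\theta_k$.
Consider a Bernoulli$(t)$ coalition in the formula~\eqref{eq:data} for $\uvec_\sigma$, and call the resulting function $H_\sigma$.
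Let $\amat$ be the regularized covariance of the coalition, and let $S_j$ be its part on page $j$.
The block of $\amat$ on $V^\perp$ is diagonal.
By the Schur complement formula, the block of $\amat^{-1}$ on $V$ is $\bmat^{-1}$, where
\begin{equation}\label{eq:schur}
\bmat=\imat+\delta\,\uvec_{1-\sigma}\uvec_{1-\sigma}^\top+\sum_{j=1}^M\cmat_j,
\qquad
\cmat_j=\sum_{S_j}\wvec\wvec^\top-
\frac{\big(\sum_{S_j}\zeta\wvec\big)\big(\sum_{S_j}\zeta\wvec\big)^\top}{1+\sum_{S_j}\zeta^2}.
\end{equation}
Here $\delta$ indicates whether $\uvec_{1-\sigma}$ is in the coalition.
Thus
\[
H_\sigma(t)=\E\log\big(1+\rho\,\fvec_\sigma^\top\bmat^{-1}\fvec_\sigma\big).
\]
The $\cmat_j$ are independent and identically distributed.
By Cauchy--Schwarz, $0\preceq\cmat_j\preceq\sum_{S_j}\wvec\wvec^\top\preceq8r\rho\,\imat$.
Also, $\cmat_j=0$ if $S_j$ is empty, and $\cmat_j=\wvec\wvec^\top/(1+\zeta^2)$ if $S_j$ is a single point.

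\medskip\noindent\textbf{Part (b), Data Shapley.}
In this part, $r$, $a$ and $b$ are fixed, and implicit constants may depend on them.
A page has two or more sampled points with probability $O(t^2)$.
Hence
\[
\E\,\cmat_j=t\,\boldsymbol\Gamma+O(t^2),\qquad
\E\|\cmat_j\|^2=O(t),\qquad
\boldsymbol\Gamma:=\sum_{\text{one page}}\frac{\wvec\wvec^\top}{1+\zeta^2}.
\]
No point involves both $\fvec_0$ and $\fvec_1$, and the signs in~\eqref{eq:book} cancel the other off-diagonal entries.
So $\boldsymbol\Gamma$ is diagonal.
Its entries on $\fvec_0$ and $\fvec_1$ are $4ra^2\gamma_0$ and $4ra^2\gamma_1$, and its entry on $\fvec_2$ is positive.

Bernstein's inequality, applied to each of the nine entries, shows that for $Mt\ge1$,
\[
\Pr\Big[\big\|\textstyle\sum_j(\cmat_j-\E\,\cmat_j)\big\|>(Mt)^{3/4}\Big]
\le18\exp\big(-\Omega(\sqrt{Mt})\big).
\]
Put $L=\sqrt{\log M}$ and let $M\to\infty$.
The following estimates are uniform over $L/M\le t\le1/L$.
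Outside the displayed event, $\bmat=Mt\,(\boldsymbol\Gamma+o(1))$.
The event itself contributes $o(1/(Mt))$ to $H_\sigma(t)$, because marginal contributions are at most $\log(1+\rho)$.
Therefore
\begin{equation}\label{eq:asymptotic}
H_\sigma(t)=(1+o(1))\frac{\Lambda_\sigma}{Mt},
\qquad
\Lambda_\sigma:=\frac{\rho}{4ra^2\gamma_\sigma}.
\end{equation}
The integral of $H_\sigma$ over $[0,L/M]$ is at most $L\log(1+\rho)/M$.
By monotonicity, its integral over $[1/L,1]$ is at most $H_\sigma(1/L)=O(L/M)$.
Both are $o(\log M/M)$, so
\begin{equation}\label{eq:value}
\phi(\uvec_\sigma)=(\Lambda_\sigma+o(1))\frac{\log M}{M}.
\end{equation}
By Lemma~\ref{lem:polygon}, $\Lambda_1/\Lambda_0=\gamma_0/\gamma_1=c_r(b^2)$.

\medskip\noindent\textbf{Part (b), distributional value.}
For this step, draw coalitions from $\others$ alone.
This sets $\delta=0$ in~\eqref{eq:schur}, and leaves~\eqref{eq:asymptotic} and the two end estimates unchanged.
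By Lemma~\ref{lem:poisson},
\[
\int_0^1H_\sigma(t)\,dt\le\int_0^1H^{\rm Poi}_\sigma(t)\,dt
\le\int_0^{1-1/e}\frac{H_\sigma(s)}{1-s}\,ds .
\]
The weight $1/(1-s)$ is $1+o(1)$ for $s\le1/L$, and at most $e$ on the rest of the range.
So the middle integral is also given by the right side of~\eqref{eq:value}.

Let $m=8rM$ and $N\sim\mathrm{Poisson}(m)$.
We have $m\int_0^1\Pr[\mathrm{Poisson}(mt)=k]\,dt=\Pr[N>k]$.
With $\mu_k$ as in~\eqref{eq:dist} for $\x=\uvec_\sigma$, it follows that
\[
m\int_0^1H_\sigma^{\rm Poi}(t)\,dt
=\sum_{k\ge0}\Pr[N>k]\,\mu_k
=\sum_{n\ge1}n\Pr[N=n]\;\nu(\uvec_\sigma;P,n).
\]
The weights do not depend on $\sigma$.
Hence $\sup_n\nu(\uvec_1;P,n)/\nu(\uvec_0;P,n)$ is at least the ratio of the two sums, which tends to $c_r(b^2)$.

\medskip\noindent\textbf{Part (c).}
Up to sign, the points with $k\in\{0,2r\}$ are $2M$ copies of each of $\pvec_\pm=a\fvec_0\pm b\fvec_2$.
Let $N_\pm$ count the copies in the coalition.
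When $t$ is uniform on $[0,1]$, each of $N_+$ and $N_-$ is uniform on $\{0,\dots,2M\}$.

With $a=1$ we have $\fvec_0=(\pvec_++\pvec_-)/2$.
If $N_+,N_-\ge1$, then Cauchy--Schwarz gives
$(\fvec_0^\top\vvec)^2\le\frac14(N_+^{-1}+N_-^{-1})\,\vvec^\top\amat\vvec$ for all $\vvec$.
Hence $\fvec_0^\top\amat^{-1}\fvec_0\le\frac14(N_+^{-1}+N_-^{-1})$.
Since also $\amat\succeq\imat$, in all cases
\[
\fvec_0^\top\amat^{-1}\fvec_0\le\frac1{N_++1}+\frac1{N_-+1}.
\]
Using $\log(1+y)\le y$ and $M\ge256$, we obtain
\begin{equation}\label{eq:u0}
\phi(\uvec_0)\le2\rho\,\frac{1+\log(2M+1)}{2M+1}\le\frac{3\rho\log M}{2M}.
\end{equation}

For $\uvec_1$, Lemma~\ref{lem:polygon} gives $\gamma_1\le r\tanh^2\xi=r/\rho$.
The event $|S_j|=1$ contributes at most $4r\gamma_1t$ to $\E\,\fvec_1^\top\cmat_j\fvec_1$.
On the event $|S_j|\ge2$, the quantity $\fvec_1^\top\cmat_j\fvec_1$ is at most the number of points of $S_j$ with odd $k$.
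This event therefore contributes at most $4rt\cdot8rt$.
For $t\le1/(8\rho)$, these bounds give
\[
\E\,\fvec_1^\top\bmat\fvec_1\le1+8r^2Mt/\rho .
\]
Now use $\fvec_1^\top\bmat^{-1}\fvec_1\ge1/(\fvec_1^\top\bmat\fvec_1)$, the bound $\log(1+y)\ge y/(1+y)$, and Jensen's inequality:
\[
\phi(\uvec_1)\ge\int_0^{1/(8\rho)}\frac{\rho\,dt}{1+\rho+8r^2Mt/\rho}
=\frac{\rho^2}{8r^2M}\log\Big(1+\frac{r^2M}{\rho^2(1+\rho)}\Big)
\ge\frac{\rho^2\log M}{16r^2M}.
\]
The last step uses $\rho^2(1+\rho)\le\rho^4\le\sqrt M$.
Dividing by~\eqref{eq:u0} proves (c).

\medskip\noindent\textbf{Part (d).}
For the span utility, the value of a point is the probability that it lies outside the span of the coalition, with $t$ uniform on $[0,1]$.
The point $\uvec_0$ is in the span whenever $N_+,N_-\ge1$.
Its value is thus at most $2/(2M+1)\le1/M$.

With probability at least $1-32r^2Mt^2$, no page has two sampled points.
On this event we construct a vector $\vvec=\fvec_1+\sum_jv_j\evec_j$ orthogonal to the coalition.
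If page $j$ has a sampled point with odd $k$, then $\sin\theta_k\ne0$, and we choose $v_j$ to make $\vvec$ orthogonal to that point.
Otherwise we set $v_j=0$.
Since $\vvec^\top\uvec_1\ne0$, the point $\uvec_1$ lies outside the span.
Its value is therefore at least
\[
\int_0^{1/(r\sqrt{32M})}(1-32r^2Mt^2)\,dt=\frac{2}{3r\sqrt{32M}}\ge\frac1{9r\sqrt M},
\]
which proves (d).
\end{proof}

\end{document}
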